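\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\matT}{^{\mathrm T}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\eps}{\varepsilon}

\title{A short variational proof of the dimension-independent smoothing error
in Bayesian image deblurring with total variation prior}
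\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error caused by smoothing the total variation (TV) prior in Bayesian
image deblurring. Flock, Liu, Dong and Tong showed that, under a diagonal dominance
condition, the block marginals of the exact and the smoothed posterior are within
$C\eps$ in the Wasserstein-$1$ distance, where $\eps$ is the smoothing parameter and
$C$ does not depend on the image size. We give a short proof of this theorem that uses
neither a Stein equation nor a stochastic process. We take the test function that best
separates the two posteriors and compare it with its translates and with its
composition with one gradient step. Adding the two optimality conditions bounds the
error by a difference of scores, which we estimate by integrating along a single pixel.
The proof works under a weaker condition on the parameters, and it replaces an
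exponentially large constant by an explicit one of at most linear growth.
\end{abstract}

\section{Introduction}

Total variation (TV) \cite{ROF} is a standard way to regularize image deblurring
without destroying edges. Used as a prior together with a Gaussian likelihood, it gives
a posterior $\pi$ whose log-density is not differentiable. Gradient-based samplers,
such as the MALA-within-Gibbs method of \cite{TMM}, are therefore run on a smoothed
posterior $\pi_\eps$. The distance between $\pi$ and $\pi_\eps$ typically grows with the
number of pixels, so the relevant question is whether each small patch of the image is
still described accurately.

Flock, Liu, Dong and Tong answer this question in the main theorem of \cite{FLDT}. They
bound the Wasserstein-$1$ distance between the block marginals of $\pi$ and $\pi_\eps$
by $C\eps$, with $C$ independent of the dimension. Their proof has two parts. The first
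bounds the marginal error by the blockwise difference of the scores, that is, of the
gradients of the log-densities. It solves a Poisson equation by elliptic theory,
differentiates it, and applies a maximum principle. The second part estimates the score
difference through a negative moment of the discrete image gradient, which is
controlled by a change of variables and a bound on two-dimensional conditional
densities.

The first part is developed into a general inequality for marginals by Cui, Liu and
Tong \cite{CLT}. There, the solution of the Poisson equation is represented through the
Langevin diffusion, and its gradient is bounded by differentiating the paths with respect
to their starting point. To recover the theorem of \cite{FLDT}, one still has to check
the Hessian condition and carry out the second part. Marginal error bounds of a similar
kind for the unadjusted Langevin algorithm are proved by coupling in \cite{CCNW} and by
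entropy methods in \cite{LZ}.

In this paper, we replace both parts by elementary arguments. For the first part, no
equation has to be solved, because a maximizing test function already satisfies the
inequality that one wants from the Poisson equation. For the second part, it is enough
to notice that each TV term is changed by at most $\sqrt\eps$, and that this change is
unimodal along every line. Apart from calculus and dominated convergence, we use only
Kantorovich--Rubinstein duality and the theorems of Arzel\`a--Ascoli and Rademacher.

Several ingredients are borrowed. Measuring a test function by the sum of its blockwise
Lipschitz constants goes back to Dobrushin's comparison method \cite{Dob,Fol}.
Comparing an optimal dual potential with its translates is the device used by Di
Marino, Murro and Radici \cite[Section~1.1]{DMR} to prove the five gradients inequality
of \cite{DMSV}. Splitting a Wasserstein estimate into a diffusion term with a favorable
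sign and a contracting drift term is familiar from the study of Fokker--Planck
equations, see, e.g., \cite{BGG}. The resulting inequality \eqref{eq:comparison} is of
the type already obtained in \cite{FLDT,CLT}, and we claim only the shorter route to
it. No result from these papers is used in our proof.

\paragraph{Contributions.}
\begin{itemize}
\item We derive the bound of the marginal error by the score difference from two
optimality conditions for one Lipschitz function. The non-smooth posterior is treated
directly, without approximation.
\item We estimate the score difference in one dimension, without negative moments.
\item We obtain the theorem of \cite{FLDT} with an explicit constant, and we show that
the block size can be removed from its condition on the parameters.
\end{itemize}

\paragraph{Notation.}
An image with $n\times n$ pixels is a vector $\bx\in\mR^d$, $d=n^2$. It is divided into
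$b=(n/m)^2$ square blocks of $m\times m$ pixels. As in \cite{FLDT}, Greek indices refer
to pixels and Roman indices to blocks. Thus $\partial_\beta$ is the derivative in the
pixel $\bx_\beta$, $\nabla_j$ is the gradient in the block $\bx_j$, and $\bC_{ij}$ is
the submatrix of $\bC\in\mR^{d\times d}$ belonging to the blocks $i$ and $j$. The
coordinate vectors are $\be_\beta$, and $\norm{\cdot}$ is the Euclidean norm or the
induced matrix norm.

\paragraph{Outline.}
Section~\ref{sec:prelim} fixes the model and the class of test functions.
Section~\ref{sec:main} states the theorem, and Section~\ref{sec:conc} contains closing
comments. The complete proof is in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem setting}\label{sec:setting}

Let $\by\in\mR^d$ be the data, $\lambda>0$ the noise precision and $\delta>0$ the
weight of the prior. Let $\bA\in\mR^{d\times d}$ be the convolution with a fixed point
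spread function (PSF) of radius $r$, and put
\[
 \bC=\bA\matT\bA,\qquad a=\max_\beta\norm{\bA\be_\beta}.
\]
A column of $\bA$ has at most $(2r+1)^2$ nonzero entries, each bounded by the
$\ell_1$-norm of the PSF. Hence $a$ is bounded independently of $n$.

Let $\bD_n\in\mR^{n\times n}$ have $-1$ on the diagonal, $1$ on the superdiagonal and
zeros elsewhere. The vertical and horizontal differences are
$\bD^{(v)}=\bI_n\otimes\bD_n$ and $\bD^{(h)}=\bD_n\otimes\bI_n$, and their $\alpha$-th
rows form the matrix $\bD_\alpha\in\mR^{2\times d}$. For $\eps\ge0$, define
\[
 l(\bx)=\frac\lambda2\norm{\by-\bA\bx}^2,\qquad
 \varphi_\eps(\bx)=\delta\sum_{\alpha=1}^d\sqrt{\norm{\bD_\alpha\bx}^2+\eps}.
\]
From now on $\eps>0$ is fixed. The exact and the smoothed posterior are
\begin{equation}\label{eq:post}
 \pi\propto e^{-U},\quad U=l+\varphi_0,\qquad\qquad
 \pi_\eps\propto e^{-V},\quad V=l+\varphi_\eps,
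\end{equation}
and $\pi_i$, $\pi_{\eps,i}$ are their marginals on the block $\bx_i$. A pixel $\beta$
enters at most three terms of the prior, and
$\sum_\alpha\norm{\bD_\alpha\be_\beta}\le2+\sqrt2$. In particular,
\begin{equation}\label{eq:bounded}
 |\partial_\beta\varphi_0|\le4\delta\quad\text{almost everywhere.}
\end{equation}

The matrix $\bC$ will be positive definite. Then $\pi$ and $\pi_\eps$ are locally
Lipschitz, and both they and their gradients have Gaussian tails. This justifies every
use of dominated convergence and integration by parts below. The size of the tails does
not enter any estimate.

\subsection{Lipschitz test functions}

For probability measures $\mu,\nu$ on a Euclidean space with finite first moments,
$W_1(\mu,\nu)$ is the infimum of $\mE\norm{X-Y}$ over all couplings $X\sim\mu$,
$Y\sim\nu$. By Kantorovich--Rubinstein duality \cite{Vil}, it equals the supremum of
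$\int g\dd\mu-\int g\dd\nu$ over all $1$-Lipschitz functions $g$.

For $f:\mR^d\to\mR$, let $\Lip_j(f)$ be the Lipschitz constant of $f$ in $\bx_j$,
taken uniformly over the other blocks, and set
\[
 N(f)=\sum_{j=1}^b\Lip_j(f).
\]
Changing one block at a time gives
\begin{equation}\label{eq:lip}
 |f(\bx)-f(\bx')|\le\sum_{j=1}^b\Lip_j(f)\norm{\bx_j-\bx_j'}\le N(f)\norm{\bx-\bx'}.
\end{equation}
If $N(f)<\infty$, then $f$ is differentiable almost everywhere by Rademacher's theorem,
and $\norm{\nabla_jf}\le\Lip_j(f)$ at every point of differentiability.

\section{Posterior smoothing with dimension-independent error}\label{sec:main}

The assumption on the blur is the following condition from \cite{FLDT}. It says that
each block interacts more strongly with itself than with all other blocks together.

\begin{defn}\label{def:dom}
Let $c>0$. A positive definite matrix $\bC$ is \emph{$c$-diagonal block dominant} if
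there is a symmetric $M\in\mR^{b\times b}$ such that, for all blocks $i$ and all
$j\ne i$,
\[
 \bC_{ii}\succeq M_{ii}\bI,\qquad \norm{\bC_{ij}}\le M_{ij},\qquad
 M_{ii}-\sum_{k\ne i}M_{ik}\ge c.
\]
\end{defn}

This condition enters the proof only once. It ensures that composing a test function
with a small gradient step for $V$ decreases $N$, while a translation leaves $N$
unchanged. These two operations correspond to the drift and the Laplacian in the
Poisson equation of \cite{FLDT}. The rate of decrease and the size of the score of
$\pi$ are measured by
\begin{equation}\label{eq:const}
 \kappa=\lambda c-\frac{56\,\delta}{\sqrt\eps},\qquad
 K=\sqrt{2\lambda a^2+16\delta^2}.
\end{equation}
Neither depends on $d$, $b$ or $\by$. The second assertion below is
\cite[Theorem~3.2]{FLDT}, with an explicit constant.

\begin{theorem}\label{thm:main}
Let $\bA\matT\bA$ be $c$-diagonal block dominant, and let $\pi,\pi_\eps$ be given by
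\eqref{eq:post}. If $\kappa>0$, then
\begin{equation}\label{eq:general}
 \max_iW_1(\pi_i,\pi_{\eps,i})\le\frac{3m^2K\delta\sqrt\eps}{\kappa}.
\end{equation}
In particular, if $\frac\lambda\delta\ge\frac{64m}{c\sqrt\eps}$, then
\begin{equation}\label{eq:main}
 \max_iW_1(\pi_i,\pi_{\eps,i})\le C\eps,\qquad C=\tfrac38\,mK.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

\begin{rem}
For fixed $\lambda$, the hypothesis of \eqref{eq:main} forces $\delta\to0$ as
$\eps\to0$. It is therefore important that $C$ stays bounded in this limit, as does the
constant produced by the proof in \cite{FLDT}. That constant depends on the same
quantities as ours, but it is exponential in $\delta$ and $\lambda a^2$. Moreover,
\eqref{eq:general} gives the rate $\eps$ under the weaker hypothesis
$\frac\lambda\delta\ge\frac{64}{c\sqrt\eps}$, then with $C=\frac38m^2K$.
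\end{rem}

\begin{rem}
The argument in \cite{FLDT} uses a bound on
$\max_\alpha\mE_\pi\norm{\bD_\alpha\bx}^{-1}$. With the boundary conditions above, this
moment is infinite at the corner pixel $\alpha=d$, where
$\norm{\bD_\alpha\bx}=\sqrt2\,|\bx_\alpha|$. Lemma~\ref{lem:score} avoids the moment
and covers all pixels alike.
\end{rem}

\section{Conclusions}\label{sec:conc}

The dimension-independent smoothing error follows from two optimality conditions for a
test function and an estimate in one variable. The first argument uses only that a
gradient step contracts the seminorm $N$, so it is not tied to the TV prior. We have not
addressed whether the rate in \eqref{eq:general} is optimal, or what happens when
$\kappa\le0$.

\appendix
\section{Proofs}\label{app:proofs}

We first prove the theorem. The two estimates that it needs are established in
Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

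Put
\[
 \rho=\pi-\pi_\eps,\qquad J(f)=\int f\rho\dd\bx,\qquad S=\sup_{N(f)\le1}J(f).
\]
A $1$-Lipschitz function of a single block has $N\le1$, so
$\max_iW_1(\pi_i,\pi_{\eps,i})\le S$ by duality. Since $\int\rho\dd\bx=0$, we may
normalize $f(0)=0$ in the supremum. By \eqref{eq:lip} and Arzel\`a--Ascoli, a
maximizing sequence then has a pointwise convergent subsequence, dominated by
$\norm{\bx}$. Its limit $f$ satisfies $N(f)\le1$ and $J(f)=S$. We compare this
maximizer with two families of competitors.

\emph{Translations.} Since $N$ is translation invariant,
$\Phi(s)=J\big(f(\cdot+s\be_\beta)\big)$ is maximal at $s=0$. We differentiate once
under the integral, shift the variable, and differentiate again:
\[
 \Phi'(s)=\int\partial_\beta f(\bx)\,\rho(\bx-s\be_\beta)\dd\bx,\qquad
 \Phi''(0)=-\int\partial_\beta f\,\partial_\beta\rho\dd\bx.
\]
As $\Phi''(0)\le0$, summing over $\beta$ gives
\begin{equation}\label{eq:second}
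 \int\nabla f\cdot\nabla\rho\dd\bx\ge0.
\end{equation}

\emph{Gradient steps.} Let $T_t(\bx)=\bx-t\nabla V(\bx)$. For small $t>0$,
Lemma~\ref{lem:step} gives $N(f\circ T_t)\le1-t\kappa$, and hence
$J(f\circ T_t)\le(1-t\kappa)S$. That is, $J(f-f\circ T_t)/t\ge\kappa S$. The quotient
$(f-f\circ T_t)/t$ is bounded by $\norm{\nabla V}$ and tends to
$\nabla f\cdot\nabla V$ almost everywhere as $t\downarrow0$. Therefore
\begin{equation}\label{eq:first}
 \int\nabla f\cdot\nabla V\,\rho\dd\bx\ge\kappa S.
\end{equation}

Now add \eqref{eq:second} and \eqref{eq:first}. Since
$\nabla\pi_\eps=-\pi_\eps\nabla V$ and $\nabla\pi=-\pi\nabla U$, we have
$\nabla\rho+\rho\nabla V=\pi\nabla(\varphi_\eps-\varphi_0)$. With
$\norm{\nabla_jf}\le\Lip_j(f)$ and $N(f)\le1$, this yields
\begin{equation}\label{eq:comparison}
 \kappa S\le\sum_{j=1}^b\mE_\pi\big[\nabla_jf\cdot\nabla_j(\varphi_\eps-\varphi_0)\big]
 \le\max_j\mE_\pi\norm{\nabla_j(\varphi_\eps-\varphi_0)}.
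\end{equation}
A block has $m^2$ pixels, so the right-hand side is at most $3m^2K\delta\sqrt\eps$ by
Lemma~\ref{lem:score}. This proves \eqref{eq:general}. If
$\frac\lambda\delta\ge\frac{64m}{c\sqrt\eps}$, then
$\kappa\ge(64m-56)\delta/\sqrt\eps\ge8m\delta/\sqrt\eps$, and \eqref{eq:main} follows.
\qed

\subsection{Two technical lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:step}
Let $\bC$ be $c$-diagonal block dominant and $0<t\le1/(\lambda\norm{\bC})$. Then
$N(f\circ T_t)\le(1-t\kappa)N(f)$ for every Lipschitz function $f$.
\end{lemma}

\begin{proof}
The Hessian of $z\mapsto\sqrt{\norm{z}^2+\eps}$ lies between $0$ and
$\eps^{-1/2}\bI$. Hence
\[
 \norm{\nabla^2\varphi_\eps}\le\frac{\delta}{\sqrt\eps}
 \big(\norm{\bD^{(v)}}^2+\norm{\bD^{(h)}}^2\big)\le\frac{8\delta}{\sqrt\eps}.
\]
Two pixels occur in a common term of $\varphi_\eps$ only if their offset in the grid is
$0$, $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. The same then holds for their blocks, so
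each block row of $\nabla^2\varphi_\eps$ has at most seven blocks that do not vanish
identically.

Let $L_{ij}$ be the supremum over $\bx$ of the norm of the $(i,j)$-th block of the
Jacobian $\nabla T_t=\bI-t\lambda\bC-t\nabla^2\varphi_\eps$. Since
$0\preceq\bI-t\lambda\bC_{ii}\preceq(1-t\lambda M_{ii})\bI$, we get
\[
 \sum_jL_{ij}\le1-t\lambda M_{ii}+t\lambda\sum_{j\ne i}M_{ij}
 +7t\,\frac{8\delta}{\sqrt\eps}\le1-t\kappa.
\]
By \eqref{eq:lip} and the mean value inequality,
$\Lip_j(f\circ T_t)\le\sum_i\Lip_i(f)L_{ij}$. Summing over $j$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:score}
Let $\bC$ be positive definite. For every pixel $\beta$,
$\mE_\pi|\partial_\beta(\varphi_\eps-\varphi_0)|\le3K\delta\sqrt\eps$.
\end{lemma}

\begin{proof}
Write $\varphi_\eps-\varphi_0=\delta\sum_\alpha h(\norm{\bD_\alpha\bx})$, where
$h(s)=\sqrt{s^2+\eps}-s$ decreases from $\sqrt\eps$ to $0$ on $[0,\infty)$. Fix all
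pixels except $\bx_\beta$. As $\norm{\bD_\alpha\bx}$ is convex in $\bx_\beta$, the
function $h(\norm{\bD_\alpha\bx})$ is unimodal, so its variation along this line is at
most $2\sqrt\eps$. At most three of these functions are nonconstant. Also, $\pi$ tends
to zero at both ends of the line. Thus
\[
 \int_{\mR}|\partial_\beta(\varphi_\eps-\varphi_0)|\dd\bx_\beta\le6\delta\sqrt\eps,
 \qquad
 \sup_{\bx_\beta}\pi\le\frac12\int_{\mR}|\partial_\beta\pi|\dd\bx_\beta.
\]
Multiplying these bounds and integrating over the other pixels gives
\[
 \mE_\pi|\partial_\beta(\varphi_\eps-\varphi_0)|
 \le3\delta\sqrt\eps\int|\partial_\beta\pi|\dd\bx
 =3\delta\sqrt\eps\;\mE_\pi|\partial_\beta U|.
\]
Finally, integration by parts shows
$\mE_\pi[\partial_\beta U\,\partial_\beta l]=\mE_\pi[\partial_\beta^2l]
=\lambda\norm{\bA\be_\beta}^2\le\lambda a^2$. By \eqref{eq:bounded},
\[
 16\delta^2\ge\mE_\pi\big[(\partial_\beta U-\partial_\beta l)^2\big]
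 \ge\mE_\pi\big[(\partial_\beta U)^2\big]-2\lambda a^2,
\]
and $\mE_\pi|\partial_\beta U|\le K$ follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
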